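# On the Energy Landscape of a Spin Glass at the Trivialization Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chaudhari and Soatto model the loss of a deep network by a spherical $p$-spin glass in a random magnetic field. Their analysis rests on a "polynomial regime" of fields, in which the mean number of critical points is of the order of the dimension $n$. We describe a typical landscape in this regime, for every $p\ge3$. Its number of critical points is bounded in probability. This holds throughout a window of width $n^{-1/3}$ around the threshold, although the mean reaches $\exp(cn^{2/3})$ in that window. The polynomial mean comes from a heavy tail: truncated at $M$, the count has mean of order $\log M$. We also prove that a small change $\delta$ of the field inside the window matches the critical points one to one, and moves each by a distance of exact order $n^{2/3}\delta$.

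## 1. Introduction

A strong magnetic field removes all but two of the critical points of a spherical spin glass. Chaudhari and Soatto (2015) build a training algorithm on two statements about this transition. Let $B$ denote the signed distance to the threshold, defined in Sec. 3.1. The first statement, taken from Fyodorov (2013), is that the band $|B|=O(1/n)$ has order $n$ critical points on average. The second, their Theorem 5, is that the field moves local minima by only $O(n^{-1/3})$.

The first statement concerns an expectation, whereas an algorithm sees a single sample. We show that a typical sample has $O(1)$ critical points, both in the band and in the much wider window $|B|=O(n^{-1/3})$. A count of order $n^\alpha$, for any $\alpha>0$, has vanishing probability as long as $n|B|^3=o(\log n)$. Still, the landscape in the window need not be trivial: the count exceeds any fixed number with probability bounded away from zero.

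The second statement needs a correction, since it fails when the comparison is with zero field. We compare two fields inside the window instead. We obtain an index-preserving bijection between all their critical points, with upper and lower bounds of the same order on the displacement. Across the polynomial band this order is exactly $n^{-1/3}$.

## 2. Related work

Auffinger et al. (2013) computed the mean number of critical points without a field, and Subag (2017) proved concentration at low energies. Subag and Zeitouni (2017) follow the deepest minima under perturbations of relative size $n^{-1/2}$. Their argument is the one adapted by Chaudhari and Soatto.

The scales $1/n$ and $n^{-1/3}$ were found by Fyodorov and Le Doussal (2014) for $p=2$ and by Fyodorov (2013) in general. Grela and Khoruzhenko (2021) resolve such counts by index. All of these results concern means. Through Markov's inequality they bound the number of *minima* in the window by $O(1)$. For all critical points they give $O(n)$ at $B=0$ and $\exp(O(n^{2/3}))$ in the window.

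Belius et al. (2022) and Huang and Sellke (2023) prove that a typical landscape has two critical points at fixed fields strictly above the threshold. At the threshold their bound is $e^{o(n)}$. Huang and Sellke also follow critical points as the field varies within the trivial phase, where Hessians are well conditioned. Below the threshold, the replica computation of Ros et al. (2019) predicts that typical and mean counts differ. We know of no earlier result, for $p\ge3$, on the order of the typical total count or on the displacement in the critical window.

Our main tool is a two-point Kac–Rice formula with prescribed radial derivatives. Ben Arous et al. (2020) and Belius and Schmidt (2022) use such formulas on the exponential scale. We need one that loses no power of $n$ when the points are close and both Hessians are nearly singular. For this we use the generating function method of Kösters (2008).

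## 3. Preliminaries

### 3.1 The model

Fix $p\ge3$ and $J>0$. For $\sigma\in S^{n-1}(\sqrt n)$ let
$$
-\widetilde H_B(\sigma)=\frac{J}{n^{(p-1)/2}}\sum_{i_1,\dots,i_p=1}^nJ_{i_1,\dots,i_p}\sigma_{i_1}\cdots\sigma_{i_p}+\nu\sqrt n\,\langle g,\sigma\rangle,\qquad B=\frac{J^2p(p-2)-\nu^2}{J^2p^2+\nu^2}.
$$
The couplings are independent standard Gaussians, $g\sim N(0,I/n)$ is independent of them, and $\nu\ge0$. As in the annealing scheme of Chaudhari and Soatto, all values of $\nu$ share the same couplings and the same $g$. We write $\mathrm{crt}(\widetilde H_B)$ for the number of critical points.

Throughout, $n$ is large. Unless stated otherwise, positive constants $c,C$ depend only on $p$ and, in statements that involve a number $K$, on $K$.

### 3.2 Critical points as eigenvalues

The proofs take place on the unit sphere. Put
$$
v=\frac{\nu}{J\sqrt{p(p-1)}},\qquad F_v(\sigma)=-\frac{\widetilde H_B(\sqrt n\sigma)}{nJ\sqrt{p(p-1)}},\qquad a=\frac1{p-1}+v^2 .
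$$
Then $B=(1-a)/(1+a)$, the threshold is $v_c=\sqrt{(p-2)/(p-1)}$, and
$$
n\,\mathbb E F_v(\sigma)F_{v'}(\sigma')=\frac{\langle\sigma,\sigma'\rangle^p}{p(p-1)}+vv'\langle\sigma,\sigma'\rangle. \tag{1}
$$
Minima of $\widetilde H_B$ are maxima of $F_v$. Call $x=\langle\sigma,\nabla F_v(\sigma)\rangle$ the *multiplier* at $\sigma$. The spherical Hessian is $G-x$, where $G$ is the tangential block of the Euclidean Hessian. Write $g=g_0\sigma+g_\perp$ with $g_\perp\perp\sigma$.

Let $G_m$ be an $m\times m$ GOE matrix with entry variances $(1+\delta_{ij})/n$. The joint density of its eigenvalues $\mu_j$ gives
$$
\mathbb E\sum_jf\big(\mu_j,\{\mu_i\}_{i\ne j}\big)=c_m\int e^{-nx^2/4}\,\mathbb E\big[|\det(x-G_{m-1})|\,f(x,\operatorname{spec}G_{m-1})\big]dx, \tag{2}
$$
where $c_m=(n/2)^{m/2}/(\sqrt2\,\Gamma(m/2))$. Note that $c_n\asymp c_{n-1}\asymp\sqrt n\,e^{n/2}$. From now on the $\mu_j$ are the eigenvalues of $G_n$.

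We apply the Kac–Rice formula (Azaïs and Wschebor, 2009, Ch. 6) only to smooth Gaussian fields whose value at each point has a density. The next lemma is the formula of Fyodorov (2013) and Auffinger et al. (2013), with $g$ recorded as a mark.

**Lemma 1.** *For measurable $f\ge0$,*
$$
\mathbb E\sum_{\sigma\ \mathrm{critical}}f(x,\operatorname{spec}G,g_0,g_\perp)=\mathbb E\sum_{j=1}^nW_B(\mu_j)\,f\big(\mu_j,\{\mu_i\}_{i\ne j},g_0,g_\perp\big),
$$
*where $g_\perp$ is written in an eigenbasis of $G$ and*
$$
W_B(x)=2\sqrt{1-B}\,\exp\big(n\operatorname{artanh}B-nBx^2/4\big).
$$
*On the right, given the eigenvalues, $g_0$ and $g_\perp$ are independent, with laws $N\big(\frac{v\mu_j}{1+a},\frac{p}{(p-1)(1+a)n}\big)$ and $N\big(0,\frac{I}{(p-1)an}\big)$.*

*Proof.* By (1), the spherical gradient, $x$ and $G$ are independent. Their laws are $N(0,aI/n)$, $N(0,(1+a)/n)$ and that of $G_{n-1}$. If $\phi$ is the density of $x$, then
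$$
|S^{n-1}|\,\Big(\frac n{2\pi a}\Big)^{(n-1)/2}\phi(x)=c_ne^{-nx^2/4}W_B(x). \tag{3}
$$
Apply the Kac–Rice formula and (2). The laws of $g_0$ and $g_\perp$ follow by Gaussian regression. ∎

In particular, $\mathbb E\,\mathrm{crt}(\widetilde H_0)=2n$.

## 4. Perturbations near the threshold

Sec. 4.1 counts the critical points of a typical sample. Sec. 4.2 follows them as the field changes.

### 4.1 Typical number of critical points

**Theorem 2.** *There is $B_0>0$ such that the following hold for every $K>0$.*

*(i) If $|B|\le B_0$ and $M\ge2$, then*
$$
\mathrm P\big(\mathrm{crt}(\widetilde H_B)\ge M\big)\le\frac1M\exp\Big(C\big(1+n^{1/3}|B|\big)(\log M)^{2/3}\Big).
$$
*In particular, $\mathrm{crt}(\widetilde H_B)$ is bounded in probability for $|B|\le Kn^{-1/3}$.*

*(ii) If $|B|\le Kn^{-1/3}$ and $2\le M\le e^{cn}$, then $\mathrm P(\mathrm{crt}(\widetilde H_B)\ge M)\ge M^{-C}$.*

*(iii) If $|B|\le K/n$ and $2\le M\le e^n$, then*
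$$
c\log M\le\mathbb E\min\big(\mathrm{crt}(\widetilde H_B),M\big)\le C\log M .
$$

Thus all moments of order less than one stay bounded in the window. At $B=0$, samples with $e^{o(n)}$ critical points contribute a vanishing fraction of the mean $2n$.

The proof is in Appendix C, and its idea is as follows. The mean is dominated by saddles whose multipliers lie well inside $(-2,2)$. To test for a saddle with multiplier near $2-b^2/16$, we strengthen the field until $B=-b$. The global maximum of $F$ at that field has multiplier near $2+b^2$, except with probability $Ce^{-cnb^3}$. Appendix B shows that such a maximum and such a saddle coexist with probability at most $Ce^{-cnb^3}$. Applying the test at all scales $b\gtrsim n^{-1/3}$ leaves only multipliers within $O(n^{-2/3})$ of $\pm2$. The mean number of these is bounded.

### 4.2 Displacement of local minima

**Theorem 3.** *For all $K,\varepsilon>0$ there is $L$ such that, for large $n$ and $|B|,|B'|\le Kn^{-1/3}$, the following hold with probability at least $1-\varepsilon$. Put $\delta=|B-B'|$.*

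*(i) The local minima of $\widetilde H_B$ and $\widetilde H_{B'}$ together form a set of diameter at most $Ln^{1/3}$.*

*(ii) If $\delta\le n^{-1/3}/L$, continuation in the field defines an index-preserving bijection $\sigma\mapsto\sigma'$ between the critical points of $\widetilde H_B$ and those of $\widetilde H_{B'}$. Every critical point satisfies*
$$
L^{-1}n^{2/3}\delta\le\|\sigma-\sigma'\|_2\le Ln^{2/3}\delta .
$$
*Every local minimum also satisfies*
$$
\Big|\tfrac1n\big(\widetilde H_{B'}(\sigma')-\widetilde H_B(\sigma)\big)+(\nu'-\nu)\sqrt{\tfrac{p-2}{p-1}}\Big|\le\varepsilon|\nu'-\nu| .
$$

The proof is in Appendix D. For $B=0$ and $B'=-\tau/n$, the displacement has order $|\tau|n^{-1/3}$. This is the exponent in Theorem 5 of Chaudhari and Soatto. It is now sharp, it covers saddles, and the estimate holds for all $|\tau|=o(n^{2/3})$.

**Remark 4.** The reference field cannot be taken to be zero. By Lemma C-1, with high probability every critical point of $F_{v_c}$ has $|g_\perp|\ge c$. The spherical gradient of $F_0$ at such a point is $-v_cg_\perp$. This gradient is $C$-Lipschitz with high probability, by the usual net bound on the norm of a Gaussian tensor. Hence, on $S^{n-1}(\sqrt n)$, every critical point at the threshold is at distance at least $c\sqrt n$ from every critical point at zero field.

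## 5. Discussion

Near the threshold, annealing faces a bounded number of critical points. The minima lie in a cluster whose diameter is $O(n^{-1/6})$ times the radius of the sphere. A step of size $o(n^{-1/3})$ in the field preserves them with high probability. So the width $1/n$ of the polynomial band is a property of the mean, and a typical sample does not change its count across that band.

We do not prove that the count has a limit law. Nor do we prove a high-probability lower bound for $B\gg n^{-1/3}$, where Theorem 2(i) gives $\log\mathrm{crt}=O(nB^3)$ in probability. Our results concern the spin glass and do not depend on its accuracy as a model of a network.

## 6. Conclusions

In the critical window of the spherical $p$-spin glass, the number of critical points is typically of order one. In the polynomial band its truncated mean grows logarithmically, which accounts for the linear growth of the full mean. Under a small change $\delta$ of the field, the critical points persist and move by order $n^{2/3}\delta$.

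## Appendix A. Random matrix estimates

For $x\ge1$ define
$$
I(x)=\tfrac12\int_2^{\max(x,2)}\sqrt{y^2-4}\,dy,\qquad\Omega(x)=\frac{x^2}4-\frac12-I(x).
$$
Then $I(x)\ge\frac23(x-2)_+^{3/2}$. If $x=z_x+1/z_x$ with $0<z_x\le1$, then $\Omega(x)=z_x^2/2-\log z_x$. Set $z_x=1$ for $x<2$.

**Lemma A-1.** *Let $\xi\sim N(0,I_{n-2}/n)$ be independent of $G_{n-2}$. Put $D=\det(x-G_{n-2})$ and $Y=\xi^\top\operatorname{adj}(x-G_{n-2})\,\xi$. For real $\kappa,\tau$ and $1\le x\le3$,*
$$
\mathbb E(\kappa D-\tau Y)^2\le Cn\big[(\kappa-\tau)^2+\tau^2(n^{-2/3}+|x-2|)\big]\,e^{2n\Omega(x)+Cn^{2/3}(2-x)_+}.
$$
*For $\tau=0$ this holds for all $x\ge1$.*

*Proof.* Let $\Lambda=\sqrt n\,x$ and $D_m=\det(\Lambda-\sqrt nG_m)$. Let $Y_m$ be the quadratic form of $\operatorname{adj}(\Lambda-\sqrt nG_m)$ at an independent standard Gaussian vector. Expansion along the last row gives $D_{m+1}=(\Lambda-\sqrt2Z)D_m-Y_m$, with $Z$ an independent standard Gaussian. By rotation invariance, $(D_m,Y_m)$ has the law of $(D_m,\chi_m^2D_{m-1})$, with an independent chi-square factor. Hence
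$$
\begin{aligned}
\mathbb ED_{m+1}^2&=(\Lambda^2+2)\mathbb ED_m^2-2\Lambda\mathbb ED_mY_m+\mathbb EY_m^2,\\
\mathbb ED_mY_m&=m(\Lambda\mathbb ED_{m-1}^2-\mathbb ED_{m-1}Y_{m-1}),\\
\mathbb EY_m^2&=m(m+2)\mathbb ED_{m-1}^2 .
\end{aligned}
$$
Let $\mathcal F(y)=\sum_m\mathbb ED_m^2\,y^m/m!$. By the last two relations, $\mathbb ED_mY_m$ and $\mathbb EY_m^2$ have exponential generating functions $\frac{\Lambda y}{1+y}\mathcal F$ and $y^2\mathcal F'+3y\mathcal F$. The first relation then gives Kösters' formula
$$
\mathcal F(y)=(1-y)^{-5/2}(1+y)^{-1/2}e^{nx^2y/(1+y)}.
$$
Consequently, with $m=n-2$,
$$
\mathbb E(\kappa D-\tau Y)^2=\frac{m!}{n^m}[y^m]\Big\{\Big(\kappa-\frac{\tau xy}{1+y}\Big)^2+\frac{\tau^2y(3+2y)}{n(1-y^2)}\Big\}\mathcal F(y).
$$

Apply Cauchy's formula on $y=re^{i\varphi}$, $|\varphi|\le\pi$, where $r=1-h=\min(z_x^2,1-n^{-1/3})$. Since $\operatorname{Re}\frac y{1+y}=\frac12-\frac{1-r^2}{2|1+y|^2}$ and $x^2r\ge c$,
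$$
\big|e^{nx^2y/(1+y)}\big|\le e^{nx^2r/(1+r)}\exp\big(-cnh\varphi^2/|1+y|^2\big).
$$
The last factor absorbs any fixed power of $|1+y|^{-1}$. We also have
$$
|1-y|\ge h,\qquad\Big|\frac{xy}{1+y}-1\Big|\le\frac{|x-2|+h+|\varphi|}{|1+y|},\qquad \frac{m!}{n^m}\le C\sqrt n\,e^{-n}.
$$
Integration over $\varphi$ gives the bound
$$
Ch^{-3}\Big[(\kappa-\tau)^2+\tau^2\Big((x-2)^2+h^2+\frac1{nh}\Big)\Big]e^{nf(r)},\qquad f(r)=\frac{x^2r}{1+r}-\log r-1.
$$
Here $f(z_x^2)=2\Omega(x)$ and $f'(r)=\frac{(x^2-4)r-(1-r)^2}{r(1+r)^2}$. So $f(r)\le2\Omega(x)+C/n+Cn^{-1/3}(2-x)_+$. Finally, $n^{-2/3}\le h^2\le C(n^{-2/3}+|x-2|)$. ∎

Let $\mathcal R_1$ and $\mathcal R_2$ be the intensities of eigenvalues and of ordered pairs of distinct eigenvalues of $G_n$.

**Lemma A-2.** *For $x,y\ge2-Kn^{-2/3}$, we have $\mathcal R_2(x,y)\le Cn^2|x-y|e^{-nI(x)-nI(y)}$. For $x\ge2$, we have $\mathcal R_1(x)\le Cn^{2/3}e^{-nI(x)}$.*

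*Proof.* Using (2) twice gives
$$
\mathcal R_2(x,y)=c_nc_{n-1}|x-y|e^{-n(x^2+y^2)/4}\,\mathbb E|D(x)D(y)|.
$$
Cauchy–Schwarz and Lemma A-1 give the first claim.

If $\det(x-G_{n-1})<0$, then $G_{n-1}$ has an eigenvalue above $x$. Therefore
$$
\mathcal R_1(x)\le c_ne^{-nx^2/4}\,|\mathbb E\det(x-G_{n-1})|+2\int_x^\infty\mathcal R_2(x,y)\,dy .
$$
The integral obeys the second claim. For the other term, use the Hermite formula $\mathbb E\det(x-G_m)=m!\,n^{-m}[y^m]e^{n(xy-y^2/2)}$ on the circle $y=ze^{i\varphi}$, where $z=\sqrt r$ with $r$ as above. On this circle,
$$
\operatorname{Re}(xy-y^2/2)\le xz-z^2/2-z(x-2z)(1-\cos\varphi).
$$
Moreover, $z(x-2z)\ge cn^{-1/3}$ and $xz-z^2/2-\log z-1=\Omega(x)+O(1/n)$. Thus $|\mathbb E\det(x-G_{n-1})|\le Cn^{1/6}e^{n\Omega(x)}$, as required. ∎

Lemmas 1 and A-2 give, for $|B|$ below a small constant,
$$
\mathbb E\,\mathrm{crt}(\widetilde H_B)\le Cne^{Cn|B|}. \tag{A-1}
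$$

We need one further input. Let $\mathsf s_n(\zeta)=\frac1n\sum_j(\mu_j-\zeta)^{-1}$, and let $\mathsf s$ be the Stieltjes transform of the semicircle law on $[-2,2]$. Bourgade et al. (2022, Theorem 1.1 and Remark 1.3) prove that, for some $y_0>0$,
$$
\mathbb E|\mathsf s_n(E+iy)-\mathsf s(E+iy)|^2\le C(ny)^{-2}\qquad(|E|\le2,\ 0<y\le y_0). \tag{A-2}
$$
We may assume $y_0\le1$. For $n^{-2/3}\le y\le y_0$, it follows that
$$
\mathbb E\#\{j:|\mu_j-2|\le y\}\le Cny^{3/2},\qquad\mathbb E\#\{j:y<2-\mu_j\le2y\}\ge cny^{3/2}-C. \tag{A-3}
$$
Indeed, the first count is at most $2ny\operatorname{Im}\mathsf s_n(2+iy)$, and $\mathsf s(2+iy)=-1+O(\sqrt y)$. For the second, integrate $n\operatorname{Im}\mathsf s_n(E+i\theta y)$ over the middle third of $[2-2y,2-y]$. The mean of the integral is at least $cny^{3/2}-C/\theta$. The integral itself is at most $\pi$ times the second count, plus $C\theta ny\operatorname{Im}\mathsf s_n(2+iy)$. Take $\theta$ to be a small constant. The first bound in (A-3) also holds, trivially, for $y>y_0$.

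## Appendix B. Pairs of critical points

Call a critical point of $F_v$ *$\eta$-regular* if
$$
\Big|g_0-\frac{vx}{1+a}\Big|\le\eta\qquad\text{and}\qquad\Big||g_\perp|^2-\frac1{(p-1)a}\Big|\le\eta .
$$
Consider two fields $F_i=F_{v_i}$, with parameters $B_i$, $a_i$ and $\gamma_i=a_i^{-1/2}=1+B_i+O(B_i^2)$. For unit vectors $\sigma_1\ne\sigma_2$ put
$$
q=\langle\sigma_1,\sigma_2\rangle,\qquad s=1-q,\qquad d=1-\gamma_1\gamma_2\Big(\frac1{p-1}+v_1v_2\Big),\qquad u=\frac ds .
$$
The identity $1-(1-d)^2=\gamma_1^2\gamma_2^2(v_1-v_2)^2/(p-1)$ gives
$$
d=\frac{(B_1-B_2)^2}{2(p-2)}\big(1+O(|B_1|+|B_2|)\big). \tag{B-1}
$$

**Proposition B-1.** *There are small $\eta,\omega,b_*>0$ and a constant $C_0$ with the following property. Let $n^{-1/3}\le b\le b_*$ and $|B_1|,|B_2|\le b$. Let $\mathcal I_1,\mathcal I_2\subset[2-2b^2,2+2b^2]$ be intervals. Let $\Pi$ be the set of pairs $\sigma_1\ne\sigma_2$ such that $\sigma_i$ is an $\eta$-regular critical point of $F_i$ with multiplier $x_i\in\mathcal I_i$.*

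*(a) Suppose that $B_1=-b$, $|B_2|\le\omega b$, and*
$$
\mathcal I_1=\{x:|x-2-b^2|\le\omega b^2\},\qquad\mathcal I_2=\{x:|x-2+b^2/16|\le\omega b^2\}.
$$
*Then $\mathbb E|\Pi|\le Ce^{-cnb^3}$.*

*(b) For $C_0b\le t\le1$, the mean number of pairs in $\Pi$ with $\max(s,u)\ge t$ is at most $Ce^{-cnt^3}$.*

*(c) If $B_1=B_2$, then $\mathbb E|\Pi|\le e^{Cnb^3}$.*

*Proof.* **Step 1: the Kac–Rice formula.** Regularity gives $\langle g,\sigma_i\rangle=v_c+O(\eta+b)$ and $|g|=1+O(\eta+b)$. Applying Cauchy–Schwarz to $\langle g,\sigma_1+\sigma_2\rangle$ yields
$$
s\le\frac2{p-1}+C(\eta+b). \tag{B-2}
$$
We restrict to this range and make no further use of regularity. Put
$$
\ell=\sqrt{1-q^2},\quad\beta=\gamma_1\gamma_2\Big(\frac{q^{p-1}}{p-1}+v_1v_2\Big),\quad\chi=\gamma_1\gamma_2q^{p-2},\quad A_\pm=\frac{1\pm\beta}{1\pm q},\quad z_\pm=A_\pm^{-1/2}.
$$
Then
$$
A_-=u+\gamma_1\gamma_2\frac{1+q+\dots+q^{p-2}}{p-1},\qquad A_+=\frac{2-sA_-}{2-s}. \tag{B-3}
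$$
In the range (B-2), $A_+\asymp1$ and $A_-\asymp1+u$. Differentiating (1) gives, for vectors $y_1,y_2$,
$$
n\operatorname{Var}\sum_i\gamma_i\langle y_i,\nabla F_i(\sigma_i)\rangle=\sum_i\big(|y_i|^2+\gamma_i^2\langle y_i,\sigma_i\rangle^2\big)+2\beta\langle y_1,y_2\rangle+2\chi\langle y_1,\sigma_2\rangle\langle y_2,\sigma_1\rangle. \tag{B-4}
$$

Let $e_1=(\sigma_2-q\sigma_1)/\ell$, $e_2=(\sigma_1-q\sigma_2)/\ell$ and $\mathcal V=\{\sigma_1,\sigma_2\}^\perp$. Define
$$
T_i=\gamma_i\langle e_i,\nabla F_i(\sigma_i)\rangle,\qquad U_i=\langle e_i,\nabla^2F_i(\sigma_i)e_i\rangle .
$$
By (1), the Euclidean derivatives with zero, one and two directions in $\mathcal V$ form three independent families. The $\mathcal V$-components of the two gradients have joint density $(n\gamma_1\gamma_2z_+z_-/(2\pi\ell))^{n-2}$ at zero.

Condition on these components being zero. The $\mathcal V\times\mathcal V$ block of $\nabla^2F_i(\sigma_i)$ has the law of $G_{n-2}$. The $e_i\times\mathcal V$ block is independent of it, with law $N(0,\tau_iI/n)$, where
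$$
\tau_i=1-\theta_i^2,\qquad\theta_i=\gamma_{3-i}\,q^{p-2}z_+z_- .
$$
Indeed, each entry of this block has variance $1/n$ and is uncorrelated with the gradient at $\sigma_i$. Its covariance with the matching entry of the other gradient is $q^{p-2}\ell/n$.

The Hessian determinant at $\sigma_i$ therefore has the law of $\pm((x_i-U_i)D-\tau_iY)$. By Cauchy–Schwarz and Lemma A-1, given all $T_i,x_i,U_i$, the mean absolute product of the two determinants is at most
$$
CnS\,e^{n\Omega(x_1)+n\Omega(x_2)+Cn^{2/3}b^2},\qquad S=\sum_i\big[(x_i-U_i-\tau_i)^2+\tau_i^2b^2\big].
$$
The volume element of pairs is $|S^{n-1}||S^{n-2}|\ell^{n-3}ds$, and $|S^{n-1}||S^{n-2}|(n/2\pi)^{n-2}\asymp n^{-1/2}e^n$. Let $\phi_T$ be the density of $T=(T_1,T_2)$. The intensity $\mathcal K(s)$ of $\Pi$ in the variable $s$ thus satisfies
$$
\mathcal K(s)\le\frac{C\sqrt n\,A_-}{\ell}\,e^{n+Cn^{2/3}b^2}(\gamma_1\gamma_2z_+z_-)^n\,\phi_T(0)\,\mathbb E\big[Se^{n\Omega(x_1)+n\Omega(x_2)}\mathbf 1_{x_1\in\mathcal I_1,\,x_2\in\mathcal I_2}\,\big|\,T=0\big].
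$$

**Step 2: a change of measure.** Let $|\lambda|\le b$, to be chosen later. Put
$$
z=\frac{z_++z_-}2,\qquad w=\frac{z_+-z_-}2,\qquad z_1=z+\lambda,\qquad z_2=z-\lambda,
$$
$$
f_\pm=\frac{\sigma_1\pm\sigma_2}{2(1\pm q)},\qquad y_1=(z_++2\lambda)f_++z_-f_-,\qquad y_2=(z_+-2\lambda)f_+-z_-f_- .
$$
Then $\langle y_i,\sigma_i\rangle=z_i$, $\langle y_1,\sigma_2\rangle=w+\lambda$ and $\langle y_2,\sigma_1\rangle=w-\lambda$. Let $\mathcal L=\sum_i\gamma_i\langle y_i,\nabla F_i(\sigma_i)\rangle$. By (B-4),
$$
Q:=n\operatorname{Var}\mathcal L=2+\gamma_1^2z_1^2+\gamma_2^2z_2^2+2\chi(w^2-\lambda^2)+\frac{4(1-\beta)}{1+q}\lambda^2\le C.
$$
A tilde will denote the law with density $e^{n\mathcal L-nQ/2}$. It keeps all covariances, and gives a centered Gaussian variable $X$ the mean $n\operatorname{Cov}(X,\mathcal L)$. On $\{T=0\}$ we have $\mathcal L=\sum_i\gamma_iz_ix_i$. Hence
$$
\mathcal K(s)\le\frac{C\sqrt n\,A_-}{\ell}\,e^{n\sup\Psi+Cn^{2/3}b^2}\,\widetilde\phi_T(0)\,\widetilde{\mathbb E}[S\mathbf 1_{x_1\in\mathcal I_1}\mid T=0], \tag{B-5}
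$$
where the supremum is over $(x_1,x_2)\in\mathcal I_1\times\mathcal I_2$ and
$$
\Psi=1+\log(\gamma_1\gamma_2z_+z_-)+\frac Q2+\sum_i\big(\Omega(x_i)-\gamma_iz_ix_i\big).
$$

We will use the following fact. If $(V,R)$ is jointly Gaussian and $V$ has density $\phi$, then
$$
\phi(y)\,\mathbb E[R^2\mid V=y]\le C\|\phi\|_\infty\mathbb ER^2. \tag{B-6}
$$
To see this, make $V$ standard. Then $\mathbb E[R^2\mid V=y]\le C(1+|y|^2)\mathbb ER^2$ and $\phi(y)=\|\phi\|_\infty e^{-|y|^2/2}$.

Put $T_+=(T_1+T_2)/\ell$ and $T_-=T_1-T_2$. By (B-4) these are independent, with
$$
n\operatorname{Var}T_+=A_++A_-+2\chi,\qquad n\operatorname{Var}T_-=2(1+\beta q-\chi\ell^2).
$$
Both quantities are bounded below in the range (B-2).

Set $\rho=\max(s,u,b)$. Steps 4–6 treat $\rho\le\rho_0$ and determine a small constant $\rho_0$. The constants $\eta$ and $b_*$ are chosen after $\rho_0$.

**Step 3: the region $\rho>\rho_0$.** Let
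$$
\Delta(y)=\int_1^y\frac{(r-1)^2}{r}\,dr=\log y+\frac32-2y+\frac{y^2}2 .
$$
Since $z^2+w^2=(z_+^2+z_-^2)/2$,
$$
\Psi=\Delta(z_+)+\Delta(z_-)-(1-q^{p-2})w^2+O(b).
$$
We claim that $\Psi\le-c\log(2+u)$ when $\eta$ and $b_*$ are small.

If $u>\rho_0$, then $s\to0$ as $b_*\to0$. So $A_+\to1$ and $A_-=1+u+o(1)$, and the claim follows.

If $s>\rho_0$, then $u\to0$. By compactness it suffices to prove $\Psi<0$ when $b=u=0$ and $0<s\le2/(p-1)$. In that case (B-3) gives $(1-e^{-2})/2\le A_-<1$. Hence $z_+\le1<z_-<8/5$. The inequality of arithmetic and geometric means gives $q^{p-2}\le A_-^2=z_-^{-4}$. Therefore
$$
\Psi\le(z_--1)^2\Big[\frac{z_--1}3-\frac{1-z_-^{-4}}4\Big]<0,
$$
because the bracket is convex in $z_-$, zero at $1$ and negative at $8/5$. This proves the claim.

We have $\widetilde{\mathbb E}S\le C$ and $\|\widetilde\phi_T\|_\infty\le Cn/\ell$. So (B-5) and (B-6) give $\mathcal K(s)\le Ce^{-cn}/(s(1+u))$. The whole region contributes at most $Ce^{-cn}$.

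**Step 4: the prefactor for $\rho\le\rho_0$.** Put $k=(p-2)s/2$. By (B-3), up to errors $O(\rho^2)$,
$$
z_+=1,\qquad z=1-w,\qquad4w=u-k+B_1+B_2,\qquad\chi=1+B_1+B_2-2k. \tag{B-7}
$$
On $\{T=0\}$ we may replace $x_i-U_i$ in $S$ by $R_i=x_i-U_i-T_+/\gamma_i$. Call the resulting expression $S'$.

The variable $U_1$ is uncorrelated with $\nabla F_1(\sigma_1)$. With $\chi'=d\chi/dq$, (1) gives
$$
n\operatorname{Cov}\big(\gamma_1U_1,\gamma_2\langle y,\nabla F_2(\sigma_2)\rangle\big)=\chi'\ell^2\langle y,\sigma_1\rangle+2\chi\langle y,\sigma_2-q\sigma_1\rangle .
$$
Together with (B-4), this yields
$$
\begin{aligned}
\gamma_1\widetilde{\mathbb E}x_1&=(1+\gamma_1^2)(z+\lambda)+(\beta+\chi q)(w-\lambda)=2\gamma_1+O(\rho^2),\\
\gamma_1\widetilde{\mathbb E}U_1&=2\chi z_-+(\chi'\ell^2+2\chi s)(w-\lambda)=2\gamma_1\theta_1+O(\rho^2),\\
\widetilde{\mathbb E}T_+&=2w\big(\chi-(z_+z_-)^{-1}\big)=O(\rho^2),\\
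n\gamma_1^2\operatorname{Var}R_1&=1+3\gamma_1^2+A_++A_-+2\chi-2\beta-6\chi q+2\chi'\ell^2=O(\rho).
\end{aligned}
$$
Since $\theta_1=1+O(\rho)$, we get $\tau_1=O(\rho)$ and the cancellation
$$
\widetilde{\mathbb E}R_1-\tau_1=(1-\theta_1)^2+O(\rho^2)=O(\rho^2).
$$
The same holds for $i=2$ by symmetry. As $1/n\le\rho^3$, we conclude that $\widetilde{\mathbb E}S'\le C\rho^4$.

If $B_1=B_2$ and $\lambda=0$, this bound improves. The quantities $\widetilde{\mathbb E}R_i-\tau_i$, $\tau_i$ and $n\operatorname{Var}R_i$ are then smooth in $(s,B_1)$. They vanish at $s=0$, where $A_+=\beta=1$ and $A_-=\chi=\gamma_1^2$. The first is also $O(s^2+B_1^2)$. So they are $O(s\rho)$, $O(s)$ and $O(s)$ respectively, and $\widetilde{\mathbb E}S'\le Cs\rho^3$.

By (B-4), as $\rho\to0$ the covariance of $\sqrt n(T_+,T_-,x_1)$ tends to the invertible matrix
$$
\begin{pmatrix}4&0&2\\0&4&0\\2&0&2\end{pmatrix}.
$$
So $(T_1,T_2,x_1)$ has density at most $Cn^{3/2}/\ell$. Apply (B-6) to this vector and integrate over $x_1\in\mathcal I_1$, an interval of length at most $4b^2$. Then (B-5) becomes
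$$
\mathcal K(s)\le\frac{C(n\rho^3)^2}{s}\exp\big(n\sup\Psi+C(n\rho^3)^{2/3}\big). \tag{B-8}
$$
If $B_1=B_2$ and $\lambda=0$, the factor $1/s$ may be replaced by $1/\rho$.

**Step 5: the exponent for $\rho\le\rho_0$.** Let $\Phi(x,y)=\Omega(x)-xy+y^2/2+\log y+1$. Rearranging $\Psi$ gives the exact identity
$$
\begin{aligned}
\Psi={}&\sum_i\Phi(x_i,\gamma_iz)+\Big[\log\Big(1-\frac{w^2}{z^2}\Big)+\chi w^2\Big]+\lambda^2\Big[\frac{2(1-\beta)}{1+q}+\frac{\gamma_1^2+\gamma_2^2}2-\chi\Big]\\
&+\lambda\big[(\gamma_1^2-\gamma_2^2)z-\gamma_1x_1+\gamma_2x_2\big].
\end{aligned}
$$
Taylor's formula gives $\Phi(2+\alpha,1-y)=\alpha y-y^3/3-\frac23\alpha_+^{3/2}+O(\alpha^2+y^4)$. Also $1-\gamma_iz=w-B_i+O(\rho^2)$. Put
$$
\alpha_i=x_i-2,\qquad\zeta_i=\alpha_i-B_i^2,\qquad\Sigma_i=\tfrac13B_i^3-B_i\alpha_i-\tfrac23(\alpha_i)_+^{3/2}.
$$
Up to $O(\rho^4)$, the four terms of $\Psi$ are, in order:

- $\Sigma_1+\Sigma_2+w(\zeta_1+\zeta_2)+w^2(B_1+B_2)-\frac23w^3$;
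- $w^2(B_1+B_2-2k-2w)$;
- $(p-1)s\lambda^2$;
- $-\lambda[\zeta_1-\zeta_2+2w(B_1-B_2)]$.

Using (B-7) and $(p-1)s\le4k$, we obtain $\Psi\le\psi+C\rho^4$, where
$$
\psi=\Sigma_1+\Sigma_2+\bar w(\zeta_1+\zeta_2)-\tfrac23\bar w^2(u+2k-2B_1-2B_2)+4k\lambda^2-\lambda\big[\zeta_1-\zeta_2+2\bar w(B_1-B_2)\big]
$$
and $\bar w=(u-k+B_1+B_2)/4$.

**Step 6: conclusion.** For (a), take $\lambda=b/32$. At the central values $B_2=0$, $\alpha_1=b^2$ and $\alpha_2=-b^2/16$, we have $\Sigma_1=\Sigma_2=\zeta_1=0$, and the terms linear in $\bar w$ cancel. Thus
$$
\psi=-\frac1{24}(u-k-b)^2(u+2k+2b)+\frac{b^2}{256}\Big(k-\frac b2\Big)+O(\omega\rho^3).
$$
By (B-1), $b^2/5\le uk\le b^2/3$. There are two cases.

- If $k\ge b/3$, then $u\le b$. The first two terms sum to at most $-k^3/12+9k^3/256$.
- If $k<b/3$, the second term is at most $-b^3/1536$. The first is nonpositive, and is at most $-cu^3$ when $u\ge2b$.

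Hence $\Psi\le-c\rho^3$ when $\omega$ and $\rho_0$ are small. Now integrate (B-8). Where $\rho=b$ we have $s\asymp b$. Elsewhere $\rho$ equals $s$ or $d/s$, so $|ds/s|=|d\rho/\rho|$. Together with Step 3, this proves (a).

For (b), take $\lambda=0$. Then $\psi=-\frac1{24}(u-k)^2(u+2k)+O(b\rho^2)$ and $uk=O(b^2)$. So $\Psi\le-c\rho^3$ for $C_0b\le\rho\le\rho_0$, if $C_0$ is large and $\rho_0$ is small. Integrate as before.

For (c), take $\lambda=0$ and note that $u=0$. On $s\le C_0b$, use $\Psi\le Cb^3$ and the improved form of (B-8). Part (b) bounds the rest. ∎

## Appendix C. Proof of Theorem 2

**Lemma C-1.** *For each $\eta\in(0,1)$ there is $c_\eta>0$ such that, for $|B|\le c_\eta$, the following holds with probability at least $1-e^{-c_\eta n}$. Every critical point of $F_v$ is $\eta$-regular and satisfies $\big||x|-2\big|\le\eta$, and every local maximum has $x>0$.*

*Proof.* Let $\eta'\le\eta$. By Lemma 1, (A-1) and the Gaussian and chi-square tail bounds, the mean number of critical points that are not $\eta'$-regular is at most $Cne^{Cn|B|-c\eta'^2n}$. Also, $\big||g|^2-1\big|\le\eta'$ except with exponentially small probability. On this event, an $\eta'$-regular critical point has $|x|\le C$ and
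$$
|g|^2=g_0^2+|g_\perp|^2=1+v_c^2(x^2/4-1)+O(\eta'+|B|).
$$
Hence $\big||x|-2\big|\le C(\eta'+|B|)$. Choose $\eta'$ small, and then $c_\eta$ small.

In Lemma 1, local maxima correspond to the largest eigenvalue. If that eigenvalue is negative, so are all diagonal entries of $G_n$. The mean number of local maxima with $x\in[-3,0]$ is therefore at most $Ce^{Cn|B|}2^{-n}$. ∎

From now on, "regular" refers to the constant $\eta$ of Proposition B-1. A regular critical point has $g_\perp\ne0$, so it is not critical at any other field.

**Proposition C-2.** *There are $B_0,t_0,C_1>0$ such that, for $|B|\le B_0$ and $C_1(|B|+n^{-1/3})\le t\le t_0$,*
$$
\mathrm P\big(\text{some critical point has }\big||x|-2\big|>t^2\big)\le Ce^{-cnt^3}.
$$

*Proof.* Changing the signs of the couplings and of $g$ changes the sign of $x$. So it suffices to treat $x>0$. Write $\alpha=x-2$. Decrease $b_*$ so that $b_*\le c_\eta$.

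*The reference field.* Let $n^{-1/3}\le b\le b_*$. We claim that, except with probability $Ce^{-cnb^3}$, the global maximum at parameter $-b$ is regular and has $|\alpha-b^2|\le\omega b^2$. By Lemma C-1, we need only consider $|\alpha|\le1$. We have
$$
W_{-b}(2+\alpha)\le C\exp\big(n(-b^3/3+b\alpha+b\alpha^2/4)\big).
$$
By (A-3) and $nb\ge n^{2/3}$, the mean number of critical points with $-1\le\alpha\le0$ is at most $Ce^{-nb^3/3}$. For $0\le\alpha\le1$, Lemma A-2 bounds their intensity by
$$
Cn^{2/3}\exp\Big(n\Big[-\tfrac13(\sqrt\alpha-b)^2(2\sqrt\alpha+b)+\tfrac14b\alpha^2\Big]\Big).
$$
If $|\alpha-b^2|>\omega b^2$, the bracket is at most $-c(b^3+\alpha^{3/2})$, after decreasing $b_*$ once more. Integration proves the claim.

Now put $t_0=b_*/4$. By Lemma C-1 we can choose $B_0$ so that, except with probability $e^{-cn}$, all critical points at parameter $B$ are regular and satisfy $\big||x|-2\big|\le t_0^2$.

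*Multipliers above $2+t^2$.* For $t^2\le\alpha\le1$ and large $C_1$, the intensity of critical points is at most
$$
Cn^{2/3}\exp\big(n(C|B|^3+2|B|\alpha-\tfrac23\alpha^{3/2})\big)\le Cn^{2/3}e^{-n\alpha^{3/2}/3}.
$$
Its integral is at most $Ce^{-cnt^3}$.

*Multipliers below $2-t^2$.* Let $b_j=4t(1+\omega)^j$, for those $j\ge0$ with $b_j\le b_*$. The intervals $\mathcal I_2$ of Proposition B-1(a) with $b=b_j$ cover $[2-t_0^2,2-t^2]$. For large $C_1$ we have $|B|\le\omega b_j$.

Suppose that a regular critical point has its multiplier in the $j$th interval. Then either the claim fails at $b_j$, or this point and the global maximum at parameter $-b_j$ form a pair in $\Pi$. The total probability of these events is at most $\sum_jCe^{-cnb_j^3}\le Ce^{-cnt^3}$. ∎

*Proof of Theorem 2.* Write $N=\mathrm{crt}(\widetilde H_B)$ and $\Lambda=nt^3$. Let $N_t$ count the critical points with $\big||x|-2\big|\le t^2$. For $t$ in the range of Proposition C-2, that proposition, Lemma 1 and (A-3) give
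$$
\mathrm P(N\ne N_t)\le Ce^{-c\Lambda},\qquad\mathbb EN_t\le C\Lambda\exp\big(Cn^{1/3}|B|\Lambda^{2/3}\big). \tag{C-1}
$$

(i) Take $\Lambda=C_2\log M$, with $C_2$ so large that the first bound in (C-1) is at most $1/M$. If $t$ is in the allowed range, apply Markov's inequality to $N_t$. If $t$ is below the range, then $(\log M)^{1/3}\le C(1+n^{1/3}|B|)$, and the asserted bound exceeds one. If $t>t_0$, then $\log M\ge cn$, and the bound follows from (A-1) and Markov's inequality.

For the lower bounds, let $Z$ count the regular critical points with $t^2<2-x\le2t^2$. Suppose that $\max(|B|,n^{-1/3})\le t\le c$. Lemma 1, (A-3) and Proposition B-1(c) give
$$
\mathbb EZ\ge c\,(\Lambda-C)\exp\big(-Cn^{1/3}|B|\Lambda^{2/3}\big),\qquad\mathbb EZ^2\le e^{C\Lambda}. \tag{C-2}
$$

(ii) Take $\Lambda=C_2\log M$ with $C_2$ large, depending on $K$. Then $\mathbb EZ\ge e^{-C\Lambda^{2/3}}$. Proposition C-2 gives
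$$
\mathbb E[Z\mathbf 1_{Z<M}]\le M\,\mathrm P(Z>0)\le CMe^{-c\Lambda}\le\tfrac12\mathbb EZ.
$$
By Cauchy–Schwarz, $\mathrm P(Z\ge M)\ge(\mathbb EZ)^2/(4\mathbb EZ^2)\ge M^{-C}$.

(iii) Here $n^{1/3}|B|\Lambda^{2/3}\le K$ whenever $t\le1$. For the upper bound, take $\Lambda=C_2\log M$ with $C_2$ large. If $t\le t_0$, then
$$
\mathbb E\min(N,M)\le\mathbb EN_t+M\,\mathrm P(N\ne N_t)\le C\log M.
$$
If $t>t_0$, then $\mathbb EN\le Cn\le C\log M$.

For the lower bound we may assume that $M$ is large, since $N\ge2$. Take $\Lambda=c_2\log M$ with $c_2$ small, so that (C-2) applies and $\mathbb EZ^2\le M$. Then
$$
\mathbb E\min(N,M)\ge\mathbb EZ-\mathbb EZ^2/M\ge c\log M-C. \qquad∎
$$

## Appendix D. Proof of Theorem 3

Take $b=L_0n^{-1/3}$ with $L_0=L_0(K,\varepsilon)$ large. Apply Lemma C-1 and Proposition C-2 at $B$ and at $B'$. Apply Proposition B-1(b) to the pairs of parameters $(B,B)$, $(B,B')$ and $(B',B')$, and use the sign symmetry. With probability at least $1-\varepsilon/2$, the following hold.

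- At both fields, all critical points are regular and have $\big||x|-2\big|\le b^2$, and all local maxima have $x>0$.
- Any two of these critical points whose multipliers have the same sign satisfy $\max(s,u)\le C_0b$.

From here on, constants may depend on $\varepsilon$. The distance on $S^{n-1}(\sqrt n)$ is $\sqrt{2ns}$, so (i) follows. For two such points at different fields, (B-1) gives $s=d/u\ge c\delta^2n^{1/3}$. This is the lower bound in (ii).

It remains to construct the bijection and bound its displacement from above. By symmetry we treat $x>0$. Let $\mathcal J$ be the interval between $v$ and $v'$, which has length $O(\delta)$. Let $\mathcal I=\{x:|x-2|\le2b^2\}$. Let $\Gamma$ be the compact set of pairs $(\sigma,v)$ with $v\in\mathcal J$ such that $\sigma$ is critical for $F_v$ with multiplier in $\mathcal I$. The weight in Lemma 1 is bounded on $\mathcal I$, uniformly over $\mathcal J$.

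**Lemma D-1.** *The probability that $\Gamma$ contains a degenerate critical point is at most $Cn^{1/3}\delta$.*

*Proof.* Count the triples $(\sigma,y,v)$, with $y$ a unit tangent vector at $\sigma$, at which both the spherical gradient and $(G-x)y$ vanish. These are $2n-2$ Gaussian equations on a manifold of dimension $2n-2$.

Put $\mathcal V=\{\sigma,y\}^\perp$, and let $P$ be the $\mathcal V\times\mathcal V$ block of $G-x$. Let $F'''$ be the third derivative of $F_v$ at $\sigma$ along the great circle with direction $y$. Split each of the two vector equations into its $\mathcal V$-component and its $y$-component. Differentiate by moving $\sigma$ along $\mathcal V$, moving $(\sigma,y)$ along the great circle, turning $y$ into $\mathcal V$, and changing $v$. At a solution, the Jacobian matrix is
$$
\begin{pmatrix}P&0&0&*\\0&0&0&\langle g,y\rangle\\ *&*&P&*\\ *&F'''&0&*\end{pmatrix}.
$$
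Its determinant is $\pm\langle g,y\rangle F'''(\det P)^2$.

Condition on the equations and on $x$. Then $P$ has the law of $G_{n-2}-x$. The variables $\langle g,y\rangle$ and $F'''$ are independent of $P$, as they involve no direction in $\mathcal V$. They are centered, by the reflection $y\mapsto-y$, and their variances are at most $C/n$.

Given $x$, the density of $(G-x)y$ at zero, multiplied by $|S^{n-2}|$, equals $2c_{n-1}e^{-nx^2/4}$. By the Kac–Rice formula, (3) and Lemma A-1, the mean number of solutions with $x\in\mathcal I$ is at most
$$
C\delta\,\frac{c_nc_{n-1}}n\int_{\mathcal I}e^{-nx^2/2}\,\mathbb ED(x)^2\,dx\le C\delta\,n|\mathcal I|\le Cn^{1/3}\delta. \qquad∎
$$

A nondegenerate critical point continues smoothly in $v$. Let a dot denote the derivative in $v$. Differentiating the critical point equation and Euler's identity $x=pF_v(\sigma)-(p-1)vg_0$ gives
$$
\dot\sigma=(x-G)^{-1}g_\perp,\qquad\dot x=g_0-(p-1)v\,\langle g_\perp,(x-G)^{-1}g_\perp\rangle .
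$$

**Lemma D-2.** *For each $v\in\mathcal J$,*
$$
\mathbb E\sum_{\sigma:(\sigma,v)\in\Gamma}\big(n^{-1/6}|\dot\sigma|+n^{1/3}|\dot x|\big)\le C.
$$

*Proof.* Use Lemma 1, and put
$$
m_j=\frac1n\sum_{i\ne j}\frac1{\mu_j-\mu_i},\qquad V_j=\Big(\sum_{i\ne j}\frac1{(\mu_j-\mu_i)^2}\Big)^{1/2}.
$$
Given the eigenvalues, $|\dot\sigma|$ has mean at most $Cn^{-1/2}V_j$. The variable $\dot x$ has mean $v\mu_j/(1+a)-vm_j/a$ and standard deviation at most $C(n^{-1/2}+V_j/n)$. Since $a=1+O(n^{-1/3})$, it suffices to bound the mean of
$$
X=\sum_{\mu_j\in\mathcal I}\big(1+n^{1/3}|m_j-1|+n^{-2/3}V_j\big).
$$

Let $\zeta=2+in^{-2/3}$ and $\Xi=1+n^{1/3}|\mathsf s_n(\zeta)+1|$. By (A-2), $\mathbb E\Xi^2\le C$. Taking imaginary parts gives
$$
n^{-4/3}\sum_i|\mu_i-\zeta|^{-2}\le\Xi .
$$
So $\mathcal I'=\{x:|x-2|\le4b^2\}$ contains at most $C\Xi$ eigenvalues. For $\mu_j\in\mathcal I$ and $\mu_i\notin\mathcal I'$, we have $|\mu_j-\mu_i|\asymp|\zeta-\mu_i|$ and
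$$
\Big|\frac1{\mu_j-\mu_i}-\frac1{\zeta-\mu_i}\Big|\le\frac{Cn^{-2/3}}{|\zeta-\mu_i|^2}.
$$
It follows that
$$
X\le C\Xi^2+Cn^{-2/3}\sum_{i\ne j:\ \mu_i,\mu_j\in\mathcal I'}|\mu_i-\mu_j|^{-1}.
$$
By Lemma A-2, the last sum has mean at most $Cn^2|\mathcal I'|^2\le Cn^{2/3}$. Thus $\mathbb EX\le C$. ∎

Suppose now that $\delta\le n^{-1/3}/L$ with $L$ large. Use the two lemmas, Fubini's theorem and Markov's inequality. Except with probability $\varepsilon/8$, the set $\Gamma$ has no degenerate point and
$$
\int_{\mathcal J}\sum_{\sigma:(\sigma,v)\in\Gamma}|\dot x|\,dv<b^2,\qquad\int_{\mathcal J}\sum_{\sigma:(\sigma,v)\in\Gamma}|\dot\sigma|\,dv\le Ln^{1/6}\delta .
$$

Start at a critical point with $x>0$ at one end of $\mathcal J$. It has $|x-2|\le b^2$. Continue it by the implicit function theorem. The first inequality keeps its multiplier in the interior of $\mathcal I$. The second gives the branch finite length, so it has a limit in $\Gamma$ at the end of its interval of existence. This limit is nondegenerate. The branch therefore extends across $\mathcal J$, and its index is constant.

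Continuation from the other end of $\mathcal J$ gives the inverse map. Multiplying the second inequality by $\sqrt n$ gives $\|\sigma-\sigma'\|_2\le Ln^{2/3}\delta$.

Finally, along a branch the derivative of $\widetilde H/n$ with respect to $\nu$ is $-g_0$. By Lemma C-1 with a small tolerance, with probability tending to one, $|g|\le2$ and every local minimum of $\widetilde H_B$ has $|g_0-v_c|\le\varepsilon/2$. Along the branch, $g_0$ changes by at most $2Ln^{1/6}\delta\le2n^{-1/6}$. Integration in $\nu$ gives the energy estimate and completes the proof of Theorem 3. ∎
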